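# The complexity of approaching a second-order critical point of composite nonsmooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of getting close to a second-order critical point of $F(x)=f(x)+h(c(x))$, $x\in\mathbb{R}^n$, when the structure of the convex function $h$ is unknown. One query solves an arbitrary convex subproblem involving $h$ and reveals all local information at its solution. Let $L$ bound the curvature of the linearization error, let $\Delta$ bound the initial optimality gap, and let $\varepsilon$ be the tolerance for negative curvature. A point that meets this tolerance always lies within $\sqrt{2\Delta/\varepsilon}$ of the starting point. For $n\ge2$ and $\varepsilon\le10^{-6}L$, we show that reducing this distance to $\frac1{16}\sqrt{\Delta/\varepsilon}$ takes $(L/\varepsilon)^{(n-1)/2}$ queries in the worst case for deterministic algorithms, up to a factor $C^n$ with an absolute constant $C$. The upper bound is attained by a trust region method. For randomized algorithms we prove an exponential lower bound with exponent $(n-1)/4$. The lower bounds impose no condition on the gradient. They hold when $f$ is quadratic, $c$ is the identity, and $h$ is infinitely differentiable with condition number at most 3, but with no prescribed bound on its third derivatives.

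**Key words.** nonsmooth optimization; composite optimization; second-order optimality; trust-region method; oracle complexity

## 1 Introduction

A descent method may stop at a saddle point, so it is desirable to guarantee more than first-order criticality. We consider this question for the problem

$$\text{minimize}\ F(x)=f(x)+h(c(x)),\quad x\in\mathbb{R}^n, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ and $c:\mathbb{R}^n\to\mathbb{R}^m$ are smooth and $h:\mathbb{R}^m\to\mathbb{R}$ is convex.

The first-order theory needs no structure of $h$. A point close to an approximate first-order critical point is obtained after a number of convex subproblems that does not depend on the dimension [8]. For smooth functions with a Lipschitz continuous Hessian, second-order criticality is also reached at polynomial cost [15].

The second-order results for (1) ask for more information about $h$. Yamashita [18] proves convergence of a trust region method to a second-order critical point under local linearity of $h$, nondegeneracy and strict complementarity. He names problems with unknown structure as a subject for further study. Davis and Drusvyatskiy [7] prove avoidance of saddle points that lie on an active manifold. The rates of Davis, Díaz and Drusvyatskiy [6] depend on a local Lipschitz constant of the Hessian of the Moreau envelope. Cartis, Gould and Toint [5] treat general $h$, but count only evaluations of $f$ and $c$, and allow global minimization of nonconvex models. Guan and So [9] compute a Goldstein-type relaxation of second-order stationarity, also for weakly convex functions.

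On the negative side, it is NP-hard to recognize a local minimizer [14], or to get near an exact local minimizer of a quadratic program [1]. The complexity of avoiding saddle points under constraints is studied in [11]. The result closest to ours is that of Kornowski and Shamir [12], who show that getting near an approximate *first-order* critical point of a general Lipschitz function takes exponentially many queries. That obstruction disappears for problem (1). To the author's knowledge, it has been open whether one can efficiently get near an approximate *second-order* critical point of (1) for an arbitrary convex $h$.

In this paper we show that this is impossible, and we determine the deterministic complexity up to a factor $C^n$. We first fix the setting. Norms are Euclidean, and the linear model of $F$ is

$$F_l(x;d)=f(x)+\nabla f(x)^Td+h(c(x)+\nabla c(x)^Td).$$

**Assumptions**

(A.I) The functions $f$ and $c$ are twice continuously differentiable, $h$ is convex, and $|F(x+d)-F_l(x;d)|\le\frac L2\|d\|^2$ for all $x$ and $d$.

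(A.II) $F(0)-\inf F\le\Delta$, where $\Delta>0$. □

**Definition 1.** A point $z$ is $(\varepsilon_g,\varepsilon)$-critical if there is a vector $a$ with $\|a\|\le\varepsilon_g$ such that

$$F(z+d)\ge F(z)+a^Td-\frac\varepsilon2\|d\|^2+o(\|d\|^2).$$

The value $\varepsilon_g=\infty$ is allowed. If $F$ is twice continuously differentiable, the definition means $\|\nabla F(z)\|\le\varepsilon_g$ and $\lambda_{\min}(\nabla^2F(z))\ge-\varepsilon$.

A local minimizer $z$ of $F+\frac\varepsilon2\|\cdot-x\|^2$ is $(\varepsilon\|z-x\|,\varepsilon)$-critical, with $a=\varepsilon(x-z)$. Take $x=0$ and a global minimizer. By (A.II), a $(\sqrt{2\Delta\varepsilon},\varepsilon)$-critical point then lies within $\sqrt{2\Delta/\varepsilon}$ of the origin. This guarantee costs no computation.

An algorithm knows $f$, $c$, $L$ and $\Delta$ completely, and learns about $h$ as follows.

**Definition 2.** A query is a closed proper convex function $g$ on $\mathbb{R}^m$. The answer is a minimizer $z$ of $h+g$, if one exists, together with the germ of $h$ at $z$.

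The germ is all the information shared by the functions that agree with $h$ near $z$. It includes the value, the subdifferential and all existing derivatives. The indicator function of a point gives the usual local oracle, and a quadratic $g$ gives a proximal point. Computation between queries is free. A randomized algorithm is a deterministic one chosen at random, independently of $h$.

Let $n\ge2$, $0<\varepsilon\le10^{-6}L$, and

$$\delta=\frac1{16}\sqrt{\frac\Delta\varepsilon},\qquad N=\left(\frac{L}{10^6\varepsilon}\right)^{(n-1)/2}. \tag{2}$$

Our results under (A.I) and (A.II) are the following.

(i) A trust region method gets within $\delta$ of an $(\varepsilon\delta,\varepsilon)$-critical point with at most $3075\,n(25L/\varepsilon)^{(n-1)/2}$ queries (Theorem 4).

(ii) In the worst case, a deterministic algorithm needs at least $N/600$ queries to get within $\delta$ of even an $(\infty,\varepsilon)$-critical point (Theorem 11).

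(iii) A randomized algorithm with $Q$ queries achieves the latter goal with worst-case probability at most $2^{-n}+150Q^2/N$ (Theorem 11).

Thus improving the free distance guarantee by a factor of 23 already has exponential cost. The hard functions are infinitely differentiable. Hence (ii) and (iii) apply to every notion of second-order criticality that reduces to the classical one on smooth functions.

The hard function is almost flat on most of the space, but it has a direction of negative curvature everywhere outside a few small balls. This curvature comes from narrow descending channels of many different sizes. Each channel ends inside a larger one, and only the largest channels contain approximate second-order critical points. With high probability, a query discloses at most one further size.

Several ingredients have precedents. Hidden descent paths appear in [2, 17], a hidden channel in [12], and level-by-level disclosure in [4]. Trapping a solution by sampling a boundary is used in [17, 3]. We smooth the construction by a regularized maximum, as in [16], and by an envelope, as in [13]. The new ingredient is the hierarchy of channels, which removes approximate second-order critical points whatever the size of their gradients.

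## 2 Trust-region method

In this section we prove the upper bound. Assumptions (A.I) and (A.II) are in force, and $0<\varepsilon\le L$.

### 2.1 Subproblem

For $p\in\mathbb{R}^n$, let

$$v(p)=\min_d\ F_l(p;d)+\frac L2\|d\|^2, \tag{3}$$

and let $p^+=p+d$, where $d$ is the minimizer. This is the convex subproblem of [18] with the matrix $LI$. It is solved by the single query

$$g(z)=\min\left\{\nabla f(p)^Td+\tfrac L2\|d\|^2\ \middle|\ c(p)+\nabla c(p)^Td=z\right\},$$

where the minimum over the empty set is $+\infty$.

**Lemma 3.** *For all $p$ and $z$,*

$$F(p^+)\le v(p)\le F(z)+L\|z-p\|^2.$$

*Proof.* The first inequality is (A.I) at the minimizer of (3). For the second, put $d=z-p$ in (3) and use (A.I). □

### 2.2 Algorithm

Let $\rho=\sqrt{\varepsilon/(4L)}$, and let $\mathcal N$ be a maximal $\rho$-separated subset of the unit sphere. Every unit vector is within $\rho$ of $\mathcal N$. The open balls of radius $\rho/2$ around the points of $\mathcal N$ are disjoint and lie in the shell with radii $1\pm\rho/2$. Comparing volumes gives

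$$|\mathcal N|\le2n(1+2/\rho)^{n-1}\le2n(25L/\varepsilon)^{(n-1)/2}. \tag{4}$$

**Algorithm NETR**

Step 0. Choose a radius $\delta>0$. Set $x_0=0$ and $k=0$.

Step 1. Evaluate $F(x_k)$. Solve (3) for every $p\in x_k+\delta\mathcal N$, and let $p_k$ be a point with the least value $v(p)$.

Step 2. If $v(p_k)>F(x_k)-\varepsilon\delta^2/4$, return $x_k$.

Step 3. Set $x_{k+1}=p_k^+$, increase $k$ by one, and go to Step 1.

**Theorem 4.** *For every $\delta>0$, Algorithm NETR stops after at most*

$$3n\left(1+\frac{4\Delta}{\varepsilon\delta^2}\right)\left(\frac{25L}{\varepsilon}\right)^{(n-1)/2}$$

*queries. Its output is within $\delta$ of an $(\varepsilon\delta,\varepsilon)$-critical point.*

*Proof.* By Lemma 3, Step 3 lowers $F$ by at least $\varepsilon\delta^2/4$. Hence there are at most $1+4\Delta/(\varepsilon\delta^2)$ iterations. Each uses $|\mathcal N|+1$ queries, and (4) gives the bound.

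Let $x$ be the output and let $\|z-x\|=\delta$. Choose $p\in x+\delta\mathcal N$ with $\|z-p\|\le\rho\delta$. Lemma 3 and Step 2 give

$$F(z)\ge v(p)-L\rho^2\delta^2>F(x)-\frac\varepsilon2\delta^2.$$

Therefore the minimum of $F+\frac\varepsilon2\|\cdot-x\|^2$ over the ball of radius $\delta$ around $x$ is attained in the interior. The minimizer is $(\varepsilon\delta,\varepsilon)$-critical. □

## 3 Construction of hard problems

In this section we take $\varepsilon=1$, $L\ge10^6$ and $n\ge2$. We set

$$\theta=\sqrt{8/L}<\frac1{300},\qquad \Lambda=\frac{2}{\theta^2}=\frac L4.$$

We first build a function $\Psi$ whose Hessian has a *positive* eigenvalue outside a few small balls. The objective function will be the negative of an envelope of $\Psi$.

### 3.1 Channels

Let $s>0$, and let $p,q\in\mathbb{R}^n$ satisfy $\ell=\|q-p\|\le s$. Put $w=(q-p)/\ell$, or $w=e_1$ if $\ell=0$. Write a point as $y=p+tw+y_\perp$ with $w^Ty_\perp=0$.

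Choose a $C^\infty$ function $\kappa$ on $\mathbb{R}$ such that $\kappa=0$ on $(-\infty,0]$, $0\le\kappa''\le2$, and $\kappa''=2$ on $[\theta s,\infty)$. With $u_+=\max\{u,0\}$, it satisfies

$$(u-\theta s)_+^2\le\kappa(u)\le u_+^2. \tag{5}$$

The *channel* of size $s$ from $p$ to $q$ is the function

$$\psi(y)=\kappa(t+2s)-s^2-\theta^{-2}\left(\|y_\perp\|^2+\kappa(t-\ell)\right).$$

Its *axis* is the segment $\{p+tw\mid-2s\le t\le\ell\}$, of length at most $3s$. Its *body* is the set $A=\{y\mid\psi(y)\ge-s^2/2\}$.

**Lemma 5.** *A channel has the following properties.*

*(i) $\nabla^2\psi\succeq-\Lambda I$ and $\psi\le9s^2$ everywhere.*

*(ii) The body is compact and lies within distance $7\theta s$ of the axis.*

*(iii) If $y\in A$ and $\|y-q\|>7\theta s$, then $\lambda_{\max}(\nabla^2\psi(y))\ge2$.*

*(iv) If $\|y-p\|\le\theta s$, then $\psi(y)\ge s^2$.*

*Proof.* The Hessian bound follows from $0\le\kappa''\le2$.

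Let $y\in A$. Then

$$\|y_\perp\|^2+\kappa(t-\ell)\le\theta^2\left(\kappa(t+2s)-s^2/2\right). \tag{6}$$

By (5), this forces $t+2s\ge s/\sqrt2$. In particular $\kappa''(t+2s)=2$.

If $t\le\ell$, then (5) and (6) give $\|y_\perp\|\le3\theta s$. Moreover $\kappa''(t-\ell)=0$, so $w^T\nabla^2\psi(y)w=2$.

If $u=t-\ell>0$, then (5) and (6) show that both $u-\theta s$ and $\|y_\perp\|$ are at most $\theta(3s+u)$. Hence $u\le5\theta s$ and $\|y_\perp\|\le4\theta s$, so $\|y-q\|<7\theta s$.

This proves (ii) and (iii). It also gives $\psi\le(3+5\theta)^2s^2-s^2\le9s^2$ on $A$. Since $\psi<0$ outside $A$, (i) follows.

Finally let $\|y-p\|\le\theta s$. Then $\kappa(t+2s)\ge(2-2\theta)^2s^2\ge3s^2$, and $\|y_\perp\|^2+\kappa(t-\ell)\le\|y-p\|^2\le\theta^2s^2$. This gives (iv). □

### 3.2 Smooth maximum

We will combine channels by taking their maximum. An ordinary smoothing of a maximum averages Hessians, and this may destroy a positive eigenvalue. The next lemma avoids the loss.

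**Lemma 6.** *Let $u,v\in C^\infty(\mathbb{R}^n)$ have Hessians bounded below by $-\Lambda I$. Let $\eta>0$, and assume that the set $\{v\ge u-\eta\}$ is compact. Then there is $M\in C^\infty(\mathbb{R}^n)$ with the following properties.*

*(i) $M\ge\max\{u,v\}$ and $\nabla^2M\succeq-\Lambda I$.*

*(ii) $M=u$ on the set $\{v<u-\eta\}$.*

*(iii) For every $y$ there is $\omega\in\{u,v\}$ such that*

$$\omega(y)\ge M(y)-2\eta,\qquad\lambda_{\max}(\nabla^2M(y))\ge\lambda_{\max}(\nabla^2\omega(y))-\eta.$$

*Proof.* Let $\phi$ vanish on $(-\infty,-1]$, and let $\phi''$ be an even $C^\infty$ function with integral one that is positive on $(-1,1)$ and zero elsewhere. Then $\phi(\xi)=\xi$ for $\xi\ge1$, $0\le\phi'\le1$, and $\xi_+\le\phi(\xi)\le\xi_++1$.

By Sard's theorem, there is $\sigma\in(0,\eta/2)$ such that zero is a regular value of $r=v-u+\sigma$. By compactness, there are $\tau_0\in(0,\eta/2)$, $\gamma>0$ and $C>2\eta$ such that

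$$\|\nabla r\|\ge\gamma,\qquad\|\nabla^2u\|+\|\nabla^2v\|\le C\qquad\text{on }\{|r|\le\tau_0\}.$$

For $0<\tau\le\tau_0$, define $M=u+\tau\phi(r/\tau)$. Then

$$\nabla^2M=(1-\phi')\nabla^2u+\phi'\nabla^2v+\tau^{-1}\phi''\,\nabla r\nabla r^T, \tag{7}$$

where $\phi'$ and $\phi''$ are evaluated at $r/\tau$. Properties (i) and (ii) follow.

If $|r(y)|>\tau$, then $M$ equals $u$ or $v+\sigma$ near $y$, and (iii) holds. If $|r(y)|\le\tau$, then both $u(y)$ and $v(y)$ are at least $M(y)-\sigma-2\tau\ge M(y)-2\eta$. It remains to compare the eigenvalues at such a point.

If $\phi'\le\eta/C$, then (7) gives $\nabla^2M\succeq\nabla^2u-\eta I$. If $\phi'\ge1-\eta/C$, it gives $\nabla^2M\succeq\nabla^2v-\eta I$. Otherwise $r/\tau$ lies in a compact subset of $(-1,1)$ that does not depend on $\tau$. On this subset $\phi''\ge\beta$ for some $\beta>0$, so

$$\lambda_{\max}(\nabla^2M)\ge\beta\gamma^2/\tau-\Lambda.$$

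For sufficiently small $\tau$ the right-hand side exceeds $C$. Thus (iii) holds in all cases. □

### 3.3 Hierarchy of channels

Fix an integer $K\ge1$, and let

$$s_K=\sqrt{\Delta/10},\qquad s_k=8^{k-K}s_K\quad(0\le k\le K).$$

We call a set periodic if it is invariant under $s_K\mathbb{Z}^n$. For $0<r\le s_K$, a maximal $r$-separated subset of the torus $\mathbb{R}^n/s_K\mathbb{Z}^n$ lifts to a periodic set in $\mathbb{R}^n$. Distinct points of this set are at least $r$ apart, and every point of $\mathbb{R}^n$ is within $r$ of it. We call such a set an $r$-net.

Let $Z_0$ be a $\theta s_0$-net. For $1\le k\le K+1$, fix an $s_{k-1}$-net $Z_k^0$ and put

$$Z_k=Z_k^0+U_k.$$

The shifts $U_1,\dots,U_{K+1}$ are independent and uniformly distributed on the finite group $\Gamma=(s_K/J)\mathbb{Z}^n/s_K\mathbb{Z}^n$. Here the integer $J$ is so large that $\sqrt n\,s_K/J\le\theta s_0$.

For $0\le k\le K$ and $p\in Z_k$, let $q$ be a nearest point of $Z_{k+1}$. Ties are broken by the lexicographic order of $q-p$. Then $\|q-p\|\le s_k$. The channels of size $s_k$ from $p$ to $q$, one for each $p\in Z_k$, form *level $k$*. Let $S_k$ be the union of their axes. For $k\ge1$, this set depends only on $U_k$ and $U_{k+1}$.

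**Lemma 7.** *Let $\Psi_{-1}=0$. There are $C^\infty$ functions $\Psi_0,\dots,\Psi_K$, with $\Psi_k$ depending only on $U_1,\dots,U_{k+1}$, that have the following properties.*

*(i) $\Psi_{k-1}\le\Psi_k\le10s_k^2$ and $\nabla^2\Psi_k\succeq-\Lambda I$.*

*(ii) If $\operatorname{dist}(y,S_k)>7\theta s_k$, then $\Psi_k=\Psi_{k-1}$ near $y$.*

*(iii) If $\operatorname{dist}(y,Z_{k+1})>7\theta s_k$, then $\lambda_{\max}(\nabla^2\Psi_k(y))\ge7/4$.*

*Proof.* Let $\bar\eta=\frac14\min\{1,s_0^2\}$. Enumerate the channels of level $k$ by $j=1,2,\dots$. Start from $u=\Psi_{k-1}$, and successively replace $u$ by the function $M$ of Lemma 6, taking the $j$-th channel as $v$ and $\eta=2^{-k-1-j}\bar\eta$.

We always have $u\ge0$, so the set $\{v\ge u-\eta\}$ lies in the body of the channel. Hence Lemma 6 applies, and $u$ changes only in that body. The bodies form a locally finite family. The process therefore becomes stationary on every bounded set and defines a $C^\infty$ function $\Psi_k$. We fix one outcome for each value of $(U_1,\dots,U_{k+1})$. Property (ii) follows from Lemma 5(ii), and monotonicity and the Hessian bound follow from Lemma 6(i).

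The function $\Psi_k$ dominates every channel of level at most $k$. All the tolerances sum to at most $\bar\eta$. Thus repeated use of Lemma 6(iii) shows that, for every $y$, there is a function $\omega$ such that

$$\omega(y)\ge\Psi_k(y)-2\bar\eta,\qquad\lambda_{\max}(\nabla^2\Psi_k(y))\ge\lambda_{\max}(\nabla^2\omega(y))-\bar\eta. \tag{8}$$

Here $\omega$ is either the zero function or a channel of level at most $k$. By Lemma 5(i), we get $\Psi_k\le9s_k^2+2\bar\eta\le10s_k^2$. This completes (i).

Every point is within $\theta s_0$ of $Z_0$, so Lemma 5(iv) gives $\Psi_k\ge s_0^2$. Hence $\omega(y)>0$ in (8). Consequently $\omega$ is a channel of some level $i\le k$, and $y$ lies in its body. Let $q\in Z_{i+1}$ be the end of this channel.

We claim that $\|y-q\|>7\theta s_i$ under the hypothesis of (iii). For $i=k$ this is the hypothesis. Suppose that $i<k$ and $\|y-q\|\le7\theta s_i$. Then $\|y-q\|\le\theta s_{i+1}$. Lemma 5(iv), applied to the channel of level $i+1$ that starts from $q$, gives

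$$\Psi_k(y)\ge s_{i+1}^2=64s_i^2>\omega(y)+2\bar\eta.$$

This contradicts (8) and proves the claim. Lemma 5(iii) and (8) now give $\lambda_{\max}(\nabla^2\Psi_k(y))\ge2-\bar\eta\ge7/4$. □

### 3.4 Objective function

The Hessian of $\Psi_k$ is bounded only from below. To obtain a two-sided bound, let

$$E_k(x)=\min_y\ \Psi_k(y)+\Lambda\|x-y\|^2. \tag{9}$$

The function minimized in (9) is strongly convex. We denote its minimizer by $Y_k(x)$, and define

$$f(x)=-\frac L2\|x\|^2,\qquad c(x)=x,\qquad h_k(x)=\frac L2\|x\|^2-E_k(x). \tag{10}$$

The corresponding objective function is $F_k=f+h_k=-E_k$.

**Lemma 8.** *For $0\le k\le K$, the following statements hold.*

*(i) $h_k\in C^\infty$ and $\frac L2I\preceq\nabla^2h_k\preceq\frac{3L}2I$. The problem defined by (10) satisfies (A.I) and (A.II).*

*(ii) $\|Y_k(x)-x\|\le3\theta s_k$ for all $x$.*

*(iii) If $\lambda_{\min}(\nabla^2F_k(x))\ge-1$, then $\operatorname{dist}(x,Z_{k+1})\le10\theta s_k$.*

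*(iv) If $k\ge1$ and $g$ is a query, then the minimizers of $h_k+g$ and $h_{k-1}+g$ are at most $2\theta s_k$ apart.*

*Proof.* Lemma 7(i) gives $0\le E_k\le10s_k^2\le\Delta$, which proves (A.II). It also gives $\Lambda\|Y_k(x)-x\|^2\le10s_k^2$, which proves (ii).

The point $y=Y_k(x)$ solves $\nabla\Psi_k(y)+2\Lambda(y-x)=0$. By the implicit function theorem, $Y_k$ and $E_k$ are $C^\infty$, and

$$\nabla^2E_k(x)=H\left(I+\frac{H}{2\Lambda}\right)^{-1},\qquad H=\nabla^2\Psi_k(Y_k(x)).$$

The map $\mu\mapsto\mu/(1+\mu/(2\Lambda))$ is increasing on $[-\Lambda,\infty)$, with values in $[-2\Lambda,2\Lambda]$. Thus $\|\nabla^2E_k\|\le L/2$, and the bounds on $\nabla^2h_k$ follow. The linearization error of (10) is exactly $-\frac L2\|d\|^2$, so (A.I) holds. This proves (i).

The same map exceeds 1 for $\mu\ge7/4$. Under the hypothesis of (iii) we therefore have $\lambda_{\max}(H)<7/4$. By Lemma 7(iii), $Y_k(x)$ is within $7\theta s_k$ of $Z_{k+1}$. Together with (ii), this proves (iii).

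For (iv), let $z$ and $z'$ minimize $h_k+g$ and $h_{k-1}+g$, respectively. They exist and are unique because both functions are closed, proper and $(L/2)$-strongly convex. Adding the two quadratic growth inequalities gives

$$\frac L2\|z-z'\|^2\le(E_k-E_{k-1})(z)-(E_k-E_{k-1})(z')\le10s_k^2,$$

where we used $0\le E_k-E_{k-1}\le10s_k^2$. Since $L=8/\theta^2$, we obtain $\|z-z'\|\le2\theta s_k$. □

## 4 Lower bound

We keep the notation of Section 3 until Theorem 11, so that $N=(L/10^6)^{(n-1)/2}$. The first lemma shows that a given point is unlikely to meet a given level.

**Lemma 9.** *For every fixed $y\in\mathbb{R}^n$ and $1\le k\le K$,*

$$\mathbb P\left(\operatorname{dist}(y,S_k)\le8\theta s_k\right)\le\frac{150}N, \tag{11}$$

$$\mathbb P\left(\operatorname{dist}(y,Z_{K+1})\le\left(\tfrac15+10\theta\right)s_K\right)\le2^{-n}. \tag{12}$$

*Proof.* Let $X$ be the random periodic set of points that satisfy the condition in (11), or the one in (12). Adding the same $\xi\in\Gamma$ to all shifts preserves their joint distribution and translates $X$ by $\xi$. Hence $\mathbb P(y\in X)$ is the expected fraction of $\xi\in\Gamma$ with $y-\xi\in X$.

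Attach a cube of side $s_K/J$ to each such point $y-\xi$. These cubes have disjoint interiors and lie in the $\theta s_0$-neighborhood $X^+$ of $X$. It therefore suffices to bound the volume fraction of $X^+$ in the torus.

In case (11), $X^+$ lies within $9\theta s_k$ of $S_k$. The part around one axis is covered by at most $2/\theta$ balls of radius $10\theta s_k$. There is one axis for each point of $Z_k$, and the open balls of radius $s_k/16$ around these points are disjoint. So the volume fraction is at most

$$\frac2\theta(160\theta)^n=320\left(\frac{204800}L\right)^{(n-1)/2}\le\frac{320\sqrt{0.2048}}N\le\frac{150}N.$$

In case (12), the open balls of radius $s_K/2$ around the points of $Z_{K+1}$ are disjoint. So the volume fraction is at most $(\frac25+22\theta)^n\le2^{-n}$. □

Fix a deterministic algorithm that makes at most $Q$ queries, and take $K=Q+1$. We may assume that it makes exactly $Q$ queries. We also define its behavior arbitrarily on inconsistent sequences of answers.

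Consider an *auxiliary run*, in which the $k$-th query $g_k$ is answered with the function $h_k$. Let $\hat x$ be the output of this run, and put

$$z_k=\operatorname{argmin}(h_k+g_k),\qquad z_k'=\operatorname{argmin}(h_{k-1}+g_k)\qquad(1\le k\le Q).$$

The query $g_k$ depends only on the earlier answers. Hence $g_k$ and $z_k'$ are determined by $U_1,\dots,U_k$, and $\hat x$ is determined by $U_1,\dots,U_K$.

Define the events

$$B_i=\{\operatorname{dist}(z_k',S_i)\le8\theta s_i\text{ for some }1\le k<i\}\qquad(1\le i\le K),$$

$$B_*=\left\{\operatorname{dist}(\hat x,Z_{K+1})\le\left(\tfrac15+10\theta\right)s_K\right\}.$$

The event $B_i$ is determined by $U_1,\dots,U_{i+1}$, and $B_1$ is empty. Since $S_i$ depends only on $U_i$ and $U_{i+1}$, Lemma 9 gives

$$\mathbb P(B_i\mid U_1,\dots,U_{i-1})\le\frac{150(i-1)}N,\qquad\mathbb P(B_*\mid U_1,\dots,U_K)\le2^{-n}. \tag{13}$$

**Lemma 10.** *Assume that none of $B_1,\dots,B_K,B_*$ occurs. Then the algorithm returns $\hat x$ when all its queries are answered with $h_K$. Moreover, every $x$ with $\lambda_{\min}(\nabla^2F_K(x))\ge-1$ satisfies $\|x-\hat x\|>\sqrt\Delta/16$.*

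*Proof.* Fix $k\le Q$ and put $y_k=Y_k(z_k)$. By Lemma 8(ii) and (iv),

$$\|y_k-z_k'\|\le5\theta s_k<\theta s_i\qquad(k<i\le K).$$

Since $B_i$ does not occur, $\operatorname{dist}(y_k,S_i)>7\theta s_i$ for all these $i$. Lemma 7(ii) shows that $\Psi_K=\Psi_k$ near $y_k$.

For $x$ near $z_k$, the point $Y_k(x)$ is near $y_k$. It is therefore a stationary point of the strongly convex function $\Psi_K+\Lambda\|x-\cdot\|^2$, and hence its minimizer. It follows that $h_K=h_k$ near $z_k$. Thus $z_k$ is a local minimizer of the strongly convex function $h_K+g_k$, and so its unique minimizer.

Consequently $h_K$ and $h_k$ give the same answer to $g_k$. By induction on $k$, the auxiliary run coincides with the run on $h_K$.

Since $B_*$ does not occur, Lemma 8(iii) gives $\|x-\hat x\|>s_K/5$ for every $x$ in the statement. Finally $s_K/5=\sqrt{\Delta/250}>\sqrt\Delta/16$. □

We can now prove the main result.

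**Theorem 11.** *Let $n\ge2$, $\Delta>0$ and $0<\varepsilon\le10^{-6}L$, and define $\delta$ and $N$ by (2). Let $f(x)=-\frac L2\|x\|^2$ and $c(x)=x$. For every integer $Q\ge0$ there is a finite family $\mathcal H$ of $C^\infty$ functions $h$, each satisfying (A.I), (A.II) and*

$$\frac L2I\preceq\nabla^2h\preceq\frac{3L}2I,$$

*with the following properties. Call an output successful if it lies within $\delta$ of some point $x$ with $\lambda_{\min}(\nabla^2F(x))\ge-\varepsilon$.*

*(i) If $Q<N/600$, then every deterministic algorithm with at most $Q$ queries is unsuccessful for some $h\in\mathcal H$.*

*(ii) For every randomized algorithm with at most $Q$ queries, there is $h\in\mathcal H$ for which the probability of success is at most*

$$2^{-n}+\frac{150Q^2}N.$$

*Proof.* Dividing $f$, $h$ and the queries by $\varepsilon$ replaces $(L,\Delta,\varepsilon)$ by $(L/\varepsilon,\Delta/\varepsilon,1)$ and leaves $\delta$ and $N$ unchanged. So we may assume $\varepsilon=1$. Let $K=Q+1$, and let $\mathcal H$ consist of the functions $h_K$ for all values of the shifts. Lemma 8(i) gives the stated properties of its members.

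We first prove (ii). For a deterministic algorithm and random shifts, Lemma 10 and (13) bound the probability of success by

$$2^{-n}+\sum_{i=1}^{Q+1}\frac{150(i-1)}N\le2^{-n}+\frac{150Q^2}N.$$

The same bound holds after averaging over the random choice of the algorithm. Hence it holds for at least one value of the shifts.

To prove (i), we choose the shifts one at a time. For $1\le i\le K$, let $C_i$ be the event

$$\mathbb P(B_i\mid U_1,\dots,U_i)>\frac12.$$

It is determined by $U_1,\dots,U_i$, and $C_1$ is empty. Markov's inequality and (13) give

$$\mathbb P(C_i\mid U_1,\dots,U_{i-1})\le\frac{300Q}N<\frac12. \tag{14}$$

Choose $U_1$ arbitrarily. Let $i<K$, and suppose that $U_1,\dots,U_i$ have been chosen so that $B_1,\dots,B_{i-1}$ and $C_i$ do not occur. Given these values, $B_i$ has probability at most $1/2$. By (14), $C_{i+1}$ has probability less than $1/2$. Hence some value of $U_{i+1}$ avoids both events.

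After $U_1,\dots,U_K$ have been chosen in this way, $B_K$ has conditional probability at most $1/2$. By (13), $B_*$ has conditional probability at most $1/4$. Choose $U_{K+1}$ so that neither occurs. By Lemma 10, the algorithm is unsuccessful for the resulting $h_K$. □

**Corollary 12.** *Let $n\ge2$, $0<\varepsilon\le10^{-6}L$, $\delta=\frac1{16}\sqrt{\Delta/\varepsilon}$ and $\varepsilon_g\in[\varepsilon\delta,\infty]$. Let $Q^*$ be the least number of queries with which a deterministic algorithm gets within $\delta$ of an $(\varepsilon_g,\varepsilon)$-critical point of every problem satisfying (A.I) and (A.II). Then*

$$\frac1{600}\left(\frac L{10^6\varepsilon}\right)^{(n-1)/2}\le Q^*\le3075\,n\left(\frac{25L}\varepsilon\right)^{(n-1)/2}.$$

*A randomized algorithm that does so with probability at least $1/2$ on every such problem needs at least $\frac1{25}\left(L/(10^6\varepsilon)\right)^{(n-1)/4}$ queries.*

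*Proof.* The upper bound is Theorem 4 with $4\Delta/(\varepsilon\delta^2)=1024$. The deterministic lower bound is Theorem 11(i). In the randomized case, Theorem 11(ii) gives $150Q^2/N\ge1/4$, so $Q\ge\sqrt N/25$. □

**Remark 13.** The lower bounds survive perturbation of the problem. Let $h\in\mathcal H$ and $b\in\mathbb{R}^n$, and let $\varphi$ be any $C^2$ function with $\nabla^2\varphi\preceq\varepsilon I$, such as a linear function of arbitrary size. The Hessian of $f$ is constant. Hence every local minimizer $x$ of

$$f(x)+\varphi(x)+h(x+b)$$

satisfies $\nabla^2F(x+b)\succeq-\varepsilon I$. An unsuccessful output is therefore farther than $\delta-\|b\|$ from every such $x$. This holds even if $\varphi$ and $b$ are chosen by the algorithm.

**Remark 14.** For $h\in\mathcal H$ the subdifferential is a singleton, so the nondegeneracy and strict complementarity conditions of [10, 18] hold trivially at every KKT point. The condition that fails is local linearity. Also $\|\nabla^2F\|\le L/2$. Thus Theorem 11 is at the same time a lower bound for $C^\infty$ optimization with a Lipschitz continuous gradient and access to all derivatives, when no modulus of continuity of the Hessian is prescribed.

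## 5 Conclusion

For a general convex outer function, solving convex subproblems gives first-order criticality at a cost independent of the dimension. We proved that merely getting near an approximate second-order critical point has exponential worst-case cost in the same model. For $n\ge2$, $\varepsilon\le10^{-6}L$ and the distance $\frac1{16}\sqrt{\Delta/\varepsilon}$, a trust region method that samples the boundary of its region is optimal among deterministic algorithms, up to a factor $C^n$. An efficient second-order method must therefore use more about $h$ than convexity, local information and convex subproblems, or it must aim at a weaker notion of criticality.

Two limits of the results should be noted. The lower bounds are worst-case bounds over $h$, and they say nothing about a fixed, explicitly known $h$ such as the $l_1$ norm. For randomized algorithms the exponent of $L/\varepsilon$ lies between $(n-1)/4$ and $(n-1)/2$, and we have not determined it.
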